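\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tu}{\tilde u}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tlo}{\underline{\tau}}
\newcommand{\thi}{\overline{\tau}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Width of Opaque Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the moral hazard model of Haupt and Hitzig (2023), a principal sorts agents of different types into groups and tells each group only how its payments are distributed. Her optimal profit is the concave closure of a value function on the whole simplex of group compositions. We determine how much of that simplex is needed when her cost is linear in pay and agents have separable, strictly concave utility satisfying a mild regularity condition. It suffices to mix $\min\{|S|,|A|+1,|Q|+1,r+1\}$ types in each group, where $S$, $A$ and $Q$ are the sets of types, actions and outputs, and $r$ is a rank of the utility for money. The bound is tight for every such utility function and all finite sizes of these sets. In particular, pairs suffice for every technology if and only if utility has hyperbolic absolute risk aversion and no floor or cap on pay can bind. If absolute risk aversion is at least $\rho$ and the per-dollar costs of pay lie in a fixed range, the worst-case loss from mixing at most $m$ types has exact order $\rho^{-1}m^{-5/2}$. For transparent contracts we find the worst-case loss exactly.
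\end{abstract}

\section{Introduction}

A firm that knows a great deal about its workers can pay them differently without telling them how. It can announce a distribution of bonuses, honor the announcement in aggregate, and steer the large bonuses to the workers who are cheapest to pay.

\citet{HH} call such an arrangement a \emph{described contract}. Let $V(p)$ be the best profit from making one announcement to a group whose types have distribution $p$. Their main theorem says that a firm that can also choose the groups earns $\overline V(f)$, the concave closure of $V$ at the population distribution $f$. The theorem places no restriction on the groups. With a thousand types, it calls for $V$ on a simplex of dimension 999, and an announcement may be a lottery over a thousand wage schedules.

How many types does an optimal contract have to mix, and what is lost by mixing fewer? We call the largest number of types in a group the \emph{width} of the contract. For separable utility and a cost that is linear in pay, we answer the first question exactly and the second up to a universal constant, in both cases for the worst case over technologies. An example shows what the answers depend on.

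\subsection{Introductory Example}\label{sec:example}

A firm has three divisions of equal size. A dollar of pay costs the firm $1$, $1/2$ and $1/6$ in Divisions 1, 2 and 3. An employee who works hits a target with probability $1/2$, and one who shirks always misses it. Utility from pay $x$ is $\sqrt x-9/2$ when working and $\sqrt x-3$ when shirking, and the outside option is zero. The firm wants everyone to work. The cheapest way to arrange this is to make the expectation of $\sqrt x$ equal to $3$ after a miss and $6$ after a hit.

A transparent contract pays $9$ and $36$, at an average cost of $12.5$. Suppose that the firm instead uses the left-hand scheme below and announces only the distribution of each row.
\begin{center}
\begin{tabular}{l|ccc|ccc}
 & \multicolumn{3}{c|}{No wage floor} & \multicolumn{3}{c}{Wage floor of 4}\\
Division & 1 & 2 & 3 & 1 & 2 & 3\\ \hline
Miss & 1 & 4 & 36 & 4 & 4 & 25\\
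Hit & 4 & 16 & 144 & 4 & 16 & 144
\end{tabular}
\end{center}
The cost falls to $7.5$, which is optimal. But there is no need to mix all three divisions. The firm can form one group from Divisions 1 and 3 in proportion $3:2$, and another from Divisions 2 and 3 in proportion $3:1$. Both groups have the required expectations $3$ and $6$. One mixing proportion meets two requirements because the two rows of utilities, $(1,2,6)$ and $(2,4,12)$, are proportional.

Now impose a wage floor of $4$. The right-hand scheme becomes optimal, and its rows of utilities are $(2,2,5)$ and $(2,4,12)$. The only composition that gives expectations $3$ and $6$ is the one with equal shares. Contracts of width two are now strictly more expensive. The technology has not changed, so the difference comes from the way efficient pay responds to the cost of paying.

\subsection{Overview}

Section~\ref{sec:model} states the model and our two standing assumptions. In Section~\ref{sec:main} we attach a \emph{rank} $r\in\{1,2,\dots,\infty\}$ to the utility for money. Theorem~\ref{thm:width} shows that the concave closure can be taken over compositions with at most
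\[
\min\{|S|,\ |A|+1,\ |Q|+1,\ r+1\}
\]
types, where $S$, $A$ and $Q$ are the sets of types, actions and outputs. The theorem of \citet{HH} corresponds to the first term. The next two terms come from an extreme-point argument that is known in persuasion \citep{KCW}. The last term is new, and so is the converse: for every admissible utility function and all finite sizes, there is an environment in which a contract of this width is profitable and every narrower contract loses money.

The rank is one exactly when utility has hyperbolic absolute risk aversion (HARA) and no bound on pay can bind. In that case the edges of the simplex determine the closure, however many outputs and incentive constraints there are. A floor or cap that can bind makes the rank infinite.

We then ask what narrow contracts lose when they are not optimal. Suppose that absolute risk aversion is at least $\rho$ and that a dollar of pay costs between $\tlo$ and $\thi$. Theorem~\ref{thm:rate} shows that the worst-case loss from width $m$ is
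\[
\frac{(\thi-\tlo)^2}{\rho\,\thi\,m^{5/2}}
\]
up to universal constant factors. The upper bound does not depend on the numbers of types, actions or outputs. For $m=1$ the loss is the \emph{value of opacity}, for which \citet[Proposition 3]{HH} give a limit of zero as constant absolute risk aversion grows. Proposition~\ref{prop:entropy} gives its exact worst case at every $\rho$.

Section~\ref{sec:application} derives a necessary and sufficient condition for transparency on a ride-hailing platform whose drivers have square-root utility. Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

We use the model of \citet{HH}. A principal faces a continuum of agents. Each has a type, or \emph{state}, $s$ in a finite set $S$, which the principal observes. States have distribution $f\in\Delta(S)$. An agent takes a hidden action $a$ from an arbitrary set $A$, which yields output $q$ in a finite set $Q$ with probability $\pi(q\mid a)$. Payments lie in a nondegenerate interval $X\subseteq\R$.

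\begin{assumption}\label{ass:payoffs}
The agent's and the principal's payoffs are
\[
u(a,x)=h(a)\tu(x)-c(a),\qquad v(a,s,x)=b(a,s)-\tau_s x,
\]
where $h>0$, $\tau_s>0$, and $\tu\colon X\to\R$ is continuous, strictly increasing and strictly concave.
\end{assumption}

This is the separable utility of their Assumption 2, with strict monotonicity and concavity, together with the linear cost of pay from their examples. The benefit $b$ is unrestricted.

\begin{assumption}\label{ass:regular}
For every $y\in\R$, the function $x\mapsto e^y\tu(x)-x$ attains its maximum on $X$.
\end{assumption}

This holds if $X$ is compact, if $X=[x_0,\infty)$ and marginal utility tends to zero, or if marginal utility takes every positive value. Both assumptions are maintained throughout.

The principal sorts agents into finitely many groups. A \emph{plan} for a group is a triple $(p,a,g)$ consisting of a composition $p\in\Delta(S)$, an action $a$, and a realized contract $g$. The realized contract assigns to each $(q,s)$ a payment $g(q,s)$, which may be random, with finite mean and finite expected utility. The group is told only the distribution of pay at each output. Consistency requires this distribution to be the $p$-mixture of the $g(q,s)$, and agents take it at face value. The \emph{promised utility} and the \emph{cost} at output $q$ are therefore
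\[
w_q=\sum_s p_s\,\E\,\tu(g(q,s)),\qquad \kappa_q=\sum_s p_s\tau_s\,\E\, g(q,s).
\]
The plan is \emph{feasible} if $a$ maximizes
\begin{equation}\label{eq:agent}
a'\longmapsto h(a')\sum_q\pi(q\mid a')\,w_q-c(a')
\end{equation}
and the maximum is nonnegative. Its profit per agent is
\[
\Pi(p,a,g)=\sum_s p_s\,b(a,s)-\sum_q\pi(q\mid a)\,\kappa_q .
\]

\begin{definition}[Described contract and width]
A \emph{described contract} is a finite family of feasible plans $(p^k,a^k,g^k)$ with weights $\alpha_k>0$ such that $\sum_k\alpha_kp^k=f$. Its profit is $\sum_k\alpha_k\Pi(p^k,a^k,g^k)$. Its \emph{width} is $\max_k|\supp p^k|$.
\end{definition}

The corresponding sorting rule sends state $s$ to group $k$ with probability $\alpha_kp^k_s/f_s$. An \emph{environment} is a specification of all the primitives. Let $V(p)$ be the supremum of $\Pi$ over feasible plans with composition $p$. We consider environments in which $V$ is bounded, and we do not assume that suprema are attained.

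\section{The Width of the Optimal Described Contract}\label{sec:main}

\subsection{A Geometric Characterization on Faces}

\begin{definition}[Closure of order $m$]
For $m\ge1$, let
\[
V^m(f)=\sup\Big\{\sum_k\alpha_kV(p^k)\ \Big|\ \sum_k\alpha_kp^k=f,\ \ \alpha_k>0,\ \ |\supp p^k|\le m\Big\},
\]
where the sums are finite and $p^k\in\Delta(S)$.
\end{definition}

Plans can be chosen group by group, so $V^m(f)$ is the supremum of profit over described contracts of width at most $m$. It uses $V$ only on faces of the simplex of dimension at most $m-1$. We have
\[
V^T=V^1\le V^2\le\dots\le V^{|S|}=\overline V .
\]
The left end is the value of transparent contracts, $V^T(f)=\sum_sf_sV(\delta_s)$, where $\delta_s$ is the point mass at $s$. The right end is the concave closure. These are Proposition 1 and Theorem 1 of \citet{HH}. We want to know where the chain becomes constant.

Let $x^*(y)$ be the maximizer in Assumption~\ref{ass:regular}, which is unique, and put $\psi(y)=\tu(x^*(y))$. If a unit of the agent's utility is worth $\lambda$ to the principal, her best payment in state $s$ is $x^*(\ln\lambda-\ln\tau_s)$.

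\begin{definition}[Rank]
Let $\mathcal F$ be the linear span of the constant function $1$ and all translates $y\mapsto\psi(\ell+y)$, $\ell\in\R$. The \emph{rank} of $(X,\tu)$ is $r=\dim\mathcal F-1$, which may be infinite.
\end{definition}

\begin{theorem}\label{thm:width}
Let Assumptions~\ref{ass:payoffs} and~\ref{ass:regular} hold, and put
\[
m^*=\min\{|S|,\ |A|+1,\ |Q|+1,\ r+1\}.
\]
\begin{enumerate}
\item[(i)] In every environment, $\overline V=V^{m^*}$. For any optimal described contract there is one of width at most $m^*$ with the same joint distribution of states, actions, outputs and payments.
\item[(ii)] For every $(X,\tu)$ and all finite sizes $|S|\ge2$, $|A|\ge1$, $|Q|\ge1$, there is an environment with this utility function and these sizes in which
\[
V^{m^*-1}(f)<0<\overline V(f).
\]
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first finds the cheapest way to deliver given promised utilities. It combines the cost-minimization step of \citet{GH} with the risk-sharing rule of \citet{Borch}. Call $g$ \emph{efficient} if it is deterministic and, for each $q$, either $g(q,s)$ does not depend on $s$, or there is $\lambda_q>0$ with
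\begin{equation}\label{eq:efficient}
g(q,s)=x^*(\ln\lambda_q-\ln\tau_s)\quad\text{for all }s.
\end{equation}

\begin{lemma}\label{lem:efficient}
\emph{(a)} The function $x^*$ is continuous and nondecreasing, with limits $\inf X$ and $\sup X$. In particular $r\ge1$. For $y<y'$,
\begin{equation}\label{eq:revealed}
e^{y}\big(\psi(y')-\psi(y)\big)\le x^*(y')-x^*(y)\le e^{y'}\big(\psi(y')-\psi(y)\big).
\end{equation}
\emph{(b)} For any $p$ and $g$ there is an efficient $g'$ with the same promised utilities and weakly lower cost at every output. The cost at $q$ is strictly lower unless $g(q,s)=g'(q,s)$ almost surely for all $s\in\supp p$.
\end{lemma}

\begin{proof}
(a) The two inequalities in \eqref{eq:revealed} express optimality at $y$ and at $y'$. Together they show that $\psi$, and hence $x^*$, is nondecreasing. The one-sided limits of $x^*$ at $y$ lie in $X$ and are maximizers at $y$, so uniqueness gives continuity. For any $x\in X$,
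\[
x^*(y)-x\le e^y\big(\psi(y)-\tu(x)\big).
\]
For $y\le0$ the right side is at most $e^y(\psi(0)-\tu(x))$, so $\lim_{y\to-\infty}x^*(y)\le x$. For $y\ge0$ we get $\psi(y)-\tu(x)\ge e^{-y}(x^*(0)-x)$, so $\lim_{y\to\infty}\psi(y)\ge\tu(x)$. Since $x$ is arbitrary, the limits are as stated.

(b) Fix $q$. If $w_q$ is an endpoint of the interval $\tu(X)$, the payment is almost surely $\tu^{-1}(w_q)$ on $\supp p$, and we take $g'(q,\cdot)$ equal to this constant. Otherwise, by (a) and the intermediate value theorem, there is $\lambda_q$ with $\sum_sp_s\psi(\ln\lambda_q-\ln\tau_s)=w_q$. Define $g'(q,\cdot)$ by \eqref{eq:efficient}. Then
\[
\lambda_q\tu(x)-\tau_sx\le\lambda_q\tu(g'(q,s))-\tau_sg'(q,s),
\]
with equality only at $x=g'(q,s)$. Substitute $x=g(q,s)$ and take expectations with $s\sim p$. The utility terms cancel, which leaves the claim.
\end{proof}

The second lemma builds an environment around a prescribed table of efficient payments. Both of our lower bounds use it. Fix $(X,\tu)$, $S$, $f$, $\tau$, $Q$ and positive numbers $(\lambda_q)_{q\in Q}$. Define
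\begin{gather*}
x_{qs}=x^*(\ln\lambda_q-\ln\tau_s),\qquad U_{qs}=\tu(x_{qs}),\qquad w^*=Uf,\\
L_{qs}(x)=\tau_s(x-x_{qs})-\lambda_q\big(\tu(x)-U_{qs}\big).
\end{gather*}
The function $L_{qs}$ is nonnegative and vanishes only at $x_{qs}$.

\begin{lemma}\label{lem:build}
Let $B>0$, and let $Z\subset\R^Q$ be a finite set of vectors whose coordinates sum to zero. With $A=\{a_0\}\cup\{a_z:z\in Z\}$, one can choose $\pi,h,c,b$ so that the following hold.
\begin{enumerate}
\item[(a)] A plan with action $a_0$ is feasible if and only if $\one\cdot(w-w^*)\ge0$ and $z\cdot(w-w^*)\ge0$ for all $z\in Z$.
\item[(b)] The profit of a plan with action $a_0$ satisfies
\begin{equation}\label{eq:identity}
-\Pi(p,a_0,g)=\frac1{|Q|}\sum_q\Big[\sum_sp_s\,\E\, L_{qs}(g(q,s))+\lambda_q(w_q-w^*_q)\Big].
\end{equation}
\item[(c)] Every feasible plan with another action has profit at most $-B$.
\end{enumerate}
In particular, the plan $(f,a_0,(x_{qs}))$ is feasible and has profit zero.
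\end{lemma}

\begin{proof}
Let $\pi(\cdot\mid a_0)$ be uniform, and let $\pi(\cdot\mid a_z)=\pi(\cdot\mid a_0)-\varepsilon z$, with $\varepsilon>0$ small enough that these are distributions. Put $h=1$ and $c(a)=\pi(\cdot\mid a)\cdot w^*$. Action $a$ then gives the agent $\pi(\cdot\mid a)\cdot(w-w^*)$, which proves (a). Put
\[
b(a_0,s)=\frac1{|Q|}\sum_q\big[\tau_sx_{qs}-\lambda_q(U_{qs}-w^*_q)\big].
\]
Substituting this into $\Pi$ gives (b). Finally, $\Phi=\max_s\max_x(\tu(x)-\tau_sx)$ is finite by Assumption~\ref{ass:regular}, and $\kappa_q\ge w_q-\Phi$. By participation, a feasible plan with action $a_z$ has expected cost at least $c(a_z)-\Phi$. So $b(a_z,s)=c(a_z)-\Phi-B$ gives (c).
\end{proof}

In both uses of the lemma we will have $V\le0$. Paying $\tu^{-1}(w^*_q)$ in every state is feasible at every composition, so $V$ will be bounded.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
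(i) Take any plan $(p,a,g)$ in a described contract. By Lemma~\ref{lem:efficient} we can make $g$ efficient without affecting feasibility or lowering profit. Let $U$ be the matrix with entries $\tu(g(q,s))$, and consider the polytope
\[
P=\{p'\in\R^S_{+}\ :\ \one\cdot p'=1,\ \ Up'=Up\}.
\]
By efficiency, every row of $U$ has the form $(\varphi(-\ln\tau_s))_{s\in S}$ for some $\varphi\in\mathcal F$. So does the row of ones. The equations defining $P$ therefore have rank at most $r+1$. Their rank is also at most $|Q|+1$ and at most $|S|$. If $m^*=|A|+1$, replace $Up'=Up$ by the $|A|$ equations
\[
\pi(\cdot\mid a')\cdot Up'=\pi(\cdot\mid a')\cdot Up,\qquad a'\in A.
\]
In either case the rank is at most $m^*$, so every vertex of $P$ has at most $m^*$ nonzero coordinates.

For every $p'\in P$, the plan $(p',a,g)$ gives the agent the same objective \eqref{eq:agent}, so it is feasible. Write $p$ as a convex combination of vertices of $P$, and split the group accordingly. The split preserves the joint distribution of states, actions, outputs and payments, and hence the profit. Doing this for every group proves $V^{m^*}\ge\overline V$, and the reverse inequality is immediate. If the original contract was optimal, the strictness in Lemma~\ref{lem:efficient}(b) shows that the first step changed payments only on an event of probability zero.

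(ii) Let $n=m^*-1\ge1$. It is enough to use $n+1$ states, $n$ actions and $n$ outputs. Larger sizes are reached by adding copies of an action, outputs that never occur, and copies of a state with probability zero.

Since $n\le r$, there are $\ell_1,\dots,\ell_n$ such that $1,\psi(\ell_1+\cdot),\dots,\psi(\ell_n+\cdot)$ are linearly independent. For any $n+1$ linearly independent functions there are $n+1$ points at which their evaluation matrix is nonsingular. Write these points as $-\ln\tau_s$, $s\in S$. Let $\lambda_q=e^{\ell_q}$, and let $f$ be uniform. In the notation of Lemma~\ref{lem:build}, the linear map
\begin{equation}\label{eq:invertible}
p\longmapsto(\one\cdot p,\ Up)
\end{equation}
is invertible.

Let $\bar\lambda$ be the mean of the $\lambda_q$. If $n=1$, take $Z=\emptyset$. If $n\ge2$, the $\lambda_q$ are distinct, so $\lambda-\bar\lambda\one$ is a nonzero vector in the hyperplane orthogonal to $\one$. Take for $Z$ a basis of this hyperplane whose elements sum to $\lambda-\bar\lambda\one$. Apply Lemma~\ref{lem:build} with $B=1$. For a feasible plan with action $a_0$,
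\begin{equation}\label{eq:cone}
\lambda\cdot(w-w^*)=\bar\lambda\,\one\cdot(w-w^*)+\sum_{z\in Z}z\cdot(w-w^*)
\end{equation}
is a sum of nonnegative terms. By \eqref{eq:identity}, $V\le0$, and so $\overline V(f)=V(f)=0$.

Consider a sequence of feasible plans whose profits tend to zero. We claim that their compositions $p^k$ tend to $f$. Eventually the plans use $a_0$. By \eqref{eq:identity}, each term of \eqref{eq:cone} tends to zero, and so does $\sum_sp^k_s\,\E L_{qs}(g^k(q,s))$ for each $q$. Since $\{\one\}\cup Z$ is a basis of $\R^Q$, it follows that $w^k\to w^*$.

As a function of the utility level $\tu(x)$, the loss $L_{qs}$ is convex and nonnegative, and it vanishes only at $U_{qs}$. It therefore grows at least linearly outside any neighborhood of $U_{qs}$. That is, for each $\varepsilon>0$ there is $C_\varepsilon$ with
\[
|\tu(x)-U_{qs}|\le\varepsilon+C_\varepsilon L_{qs}(x)\qquad\text{for all }x,q,s.
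\]
Taking expectations gives $\limsup_k|w^k_q-(Up^k)_q|\le\varepsilon$. Hence $Up^k\to w^*=Uf$, and invertibility of \eqref{eq:invertible} gives $p^k\to f$.

The compositions with at most $n$ states form a closed set that does not contain $f$. By the claim, there is $\gamma>0$ such that $V\le-2\gamma$ on this set, and so $V^n(f)\le-2\gamma$. Adding $\gamma$ to $b$ completes the proof.
\end{proof}

Part (i) preserves the whole distribution of outcomes, so it also preserves the expected utility realized by each type of agent. Part (ii) shows that, below width $m^*$, no positive share of the optimal profit can be guaranteed. The wage floor example in Section~\ref{sec:example} has the technology and payments of this construction, with $n=2$ and $\lambda=(5/3,4)$.

\subsection{When Are Pairs Enough?}

Say that $(X,\tu)$ is \emph{unconstrained HARA} if, on the interior of $X$, $\tu$ is twice differentiable, risk tolerance $-\tu'/\tu''$ is affine, and $\tu'$ takes every positive value. The last condition means that no bound on pay ever binds. Examples are constant relative risk aversion on the positive half-line and constant absolute risk aversion on $\R$.

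\begin{proposition}\label{prop:rank}
The rank is finite if and only if $\psi$ is smooth and $\psi'$ solves a homogeneous linear differential equation with constant coefficients. It then equals the least order of such an equation. Moreover:
\begin{enumerate}
\item[(a)] $r=1$ if and only if $(X,\tu)$ is unconstrained HARA;
\item[(b)] every positive integer is the rank of some utility function;
\item[(c)] $r=\infty$ if $X$ has a least element with finite marginal utility, or a greatest element with positive marginal utility.
\end{enumerate}
\end{proposition}

The proof follows classical lines and is in Appendix~\ref{app:proofs}. Combining the proposition with Theorem~\ref{thm:width} gives the following.

\begin{corollary}\label{cor:pairs}
For a given $(X,\tu)$, the identity $\overline V=V^2$ holds in every environment if and only if $(X,\tu)$ is unconstrained HARA. Otherwise it already fails in an environment with three states, two actions and two outputs. Under a floor or cap as in Proposition~\ref{prop:rank}(c), no fixed width suffices for all environments.
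\end{corollary}

With unconstrained HARA utility, then, every announcement can be a lottery between two wage schedules. No first-order approach or monotone likelihood ratio is required, and effort may have many dimensions.

\subsection{The Value of Width}

Theorem~\ref{thm:width}(ii) rules out a multiplicative guarantee for narrow contracts, so we look for an additive one. Say that \emph{absolute risk aversion is at least $\rho>0$} if $e^{\rho x}\tu'_+(x)$ is nonincreasing on the interior of $X$, where $\tu'_+$ is the right derivative. For smooth utility this means $-\tu''/\tu'\ge\rho$. The definition also allows kinks, floors and caps.

Our upper bounds divide a group without changing its incentives.

\begin{definition}[Splitting]
An \emph{$m$-splitting} of $(p,g)$ with \emph{excess} $\varepsilon$ is a random pair $(p',g')$, taking finitely many values, such that:
\begin{itemize}
\item $\E p'=p$, and $|\supp p'|\le m$ in every realization;
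\item every realization has the same promised utilities as $(p,g)$;
\item at every output, the expected cost exceeds that of $(p,g)$ by at most $\varepsilon$.
\end{itemize}
\end{definition}

If $(p,a,g)$ is feasible, so is every $(p',a,g')$. Treating the realizations as new groups lowers the profit per agent by at most $\varepsilon$.

We start with $m=1$. Write $\Ent_p(\tau)=\E_p[\tau\ln\tau]-\E_p[\tau]\ln\E_p[\tau]$.

\begin{proposition}\label{prop:entropy}
If absolute risk aversion is at least $\rho$, every $(p,g)$ has a $1$-splitting with excess $\Ent_p(\tau)/\rho$, and
\[
\overline V(f)-V^T(f)\le\frac{\Ent_f(\tau)}{\rho}.
\]
For all $f$, $\tau$ and $\rho$, equality holds in some environment with constant absolute risk aversion $\rho$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:efficient} we may take $g$ deterministic. Draw $s\sim p$, let $p'=\delta_s$, and pay the certainty equivalent $\hat x_q=\tu^{-1}(w_q)$. The hypothesis makes $\tu$ a strictly increasing concave function of $-e^{-\rho x}$. As in \citet{Pratt}, Jensen's inequality gives $\E_p\,e^{\rho(\hat x_q-g(q,s))}\le1$. Apply Young's inequality $zy\le z\ln z-z+e^y$ with $z=\tau_s/\E_p\tau$ and $y=\rho(\hat x_q-g(q,s))$, and take expectations. This gives
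\[
\rho\,\E_p\big[\tau_s(\hat x_q-g(q,s))\big]\le\Ent_p(\tau),
\]
which is the first claim. The second follows because $p\mapsto\Ent_p(\tau)$ is concave.

For equality, take one action and one output, $X=\R$, $\tu(x)=1-e^{-\rho x}$, $h=1$ and $b=c=0$. Then $V^T=0$. A single group with payments $-\rho^{-1}\ln(\tau_s/\E_f\tau)$ is feasible and earns $\Ent_f(\tau)/\rho$.
\end{proof}

For general $m$, fix $\rho>0$ and $0<\tlo<\thi$. Let $G_m$ be the supremum of $\overline V(f)-V^m(f)$ over all environments that satisfy Assumptions~\ref{ass:payoffs} and~\ref{ass:regular}, have absolute risk aversion at least $\rho$, and have $\tau_s\in[\tlo,\thi]$ for all $s$.

\begin{theorem}\label{thm:rate}
For every $m\ge1$,
\[
\frac1{1728}\cdot\frac{(\thi-\tlo)^2}{\rho\,\thi\,m^{5/2}}\ \le\ G_m\ \le\ 640\cdot\frac{(\thi-\tlo)^2}{\rho\,\thi\,m^{5/2}}.
\]
\end{theorem}

The exponent has two sources. We divide a group into $m$ strata by cost and draw one state from each. This changes each promised utility by an amount of order $m^{-3/2}$, with mean zero. We then restore the promise exactly by adjusting pay. The price of the adjustment is constant up to a relative error of order $1/m$, and only this error survives in expectation. The next lemma makes the argument precise.

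\begin{lemma}\label{lem:strata}
Suppose that absolute risk aversion is at least $\rho$, and that $\tau_s\in[\tau_0,\tau_0+d]$ on $\supp p$, where $\tau_0>0$. Then $(p,g)$ has an $m$-splitting with excess $d^2/(\rho\,\tau_0\,m^{5/2})$.
\end{lemma}

\begin{proof}
We may take $g$ efficient. If $d=0$, payments are constant on $\supp p$, and drawing one state has zero excess. Assume $d>0$.

\emph{Step 1: a Lipschitz bound.} Let $y<y'$ and $x^*(y)<x<x'<x^*(y')$. Optimality and concavity give $\tu'_+(x)\le e^{-y}$ and $\tu'_+(x')\ge e^{-y'}$. The bound on risk aversion then gives $\rho(x'-x)\le y'-y$. So $x^*$ is $(1/\rho)$-Lipschitz. By \eqref{eq:revealed}, $\psi$ is locally Lipschitz, with $0\le\psi'(y)\le e^{-y}/\rho$ almost everywhere. Hence, for each $\lambda>0$,
\begin{equation}\label{eq:lipschitz}
\tau\longmapsto\lambda\,\psi(\ln\lambda-\ln\tau)\quad\text{is $(1/\rho)$-Lipschitz.}
\end{equation}

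\emph{Step 2: the strata.} Arrange the states along $[0,1]$ in increasing order of $\tau_s$, giving state $s$ an interval of length $p_s$. Plot $\tau_s/d$ over this line, and fill in the jumps with vertical segments. The resulting staircase has length at most $2$. Cut it into $m$ arcs of equal length, and discard those whose horizontal projection has length zero.

The remaining projections give a decomposition $p=\sum_j\alpha_j\nu_j$, where $\alpha_j$ is the length of the $j$th projection and $\nu_j\in\Delta(S)$. The values of $\tau$ on $\supp\nu_j$ span an interval $I_j$ of length $d_j$, and $\alpha_j+d_j/d\le2/m$. Therefore
\begin{equation}\label{eq:strata}
d_j\le\frac{2d}m,\qquad\alpha_jd_j\le\frac d{m^2}.
\end{equation}
Draw $s_j\sim\nu_j$ independently, and put $p'=\sum_j\alpha_j\delta_{s_j}$. Then $\E p'=p$. The same draw is used for every output. We specify one payment for each stratum; a state drawn from several strata receives the corresponding lottery.

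\emph{Step 3: restoring the promises.} Fix $q$. If $g(q,\cdot)$ is constant, keep it; the expected cost is unchanged. Otherwise write $\lambda=\lambda_q$, $x_s=g(q,s)$ and $U_s=\tu(x_s)$. Put
\[
\xi_j=U_{s_j}-\E_{\nu_j}U,\qquad \Xi=\sum_j\alpha_j\xi_j=\sum_j\alpha_jU_{s_j}-w_q.
\]
There are $\theta_j\in[0,1]$ with
\[
\sum_j\alpha_j\theta_j\xi_j=\Xi,\qquad\sum_j\alpha_j\theta_j|\xi_j|=|\Xi|.
\]
Indeed, take a suitable common value for those $j$ with $\xi_j\Xi>0$, and zero for the others. The level $U_{s_j}-\theta_j\xi_j$ lies between $U_{s_j}$ and $\E_{\nu_j}U$. By continuity, it is the utility of a payment $x'_j=x^*(\ln\lambda-\ln\tau'_j)$ for some $\tau'_j\in I_j$. Pay $x'_j$ in stratum $j$. The promised utility is then exactly $w_q$.

\emph{Step 4: the cost.} Optimality of $x'_j$ at $\tau'_j$ gives $\tau'_j(x'_j-x_{s_j})\le-\lambda\theta_j\xi_j$. Since $|\tau_{s_j}/\tau'_j-1|\le d_j/\tau_0$,
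\[
\tau_{s_j}(x'_j-x_{s_j})\le-\lambda\theta_j\xi_j+\frac{2d}{m\tau_0}\,\lambda\theta_j|\xi_j|.
\]
Sum with weights $\alpha_j$ and take expectations. We have $\E\sum_j\alpha_j\tau_{s_j}x_{s_j}=\kappa_q$ and $\E\,\Xi=0$, so the expected cost exceeds $\kappa_q$ by at most $\frac{2d}{m\tau_0}\E|\lambda\Xi|$.

By \eqref{eq:lipschitz}, $\lambda\xi_j$ takes values in an interval of length $d_j/\rho$, so its variance is at most $d_j^2/(4\rho^2)$. Independence and \eqref{eq:strata} give
\[
\E|\lambda\Xi|\le\frac1{2\rho}\Big(\sum_j\alpha_j^2d_j^2\Big)^{1/2}\le\frac d{2\rho\,m^{3/2}}.
\]
Multiplying by $2d/(m\tau_0)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $d=\thi-\tlo$.

\emph{Upper bound.} Lemma~\ref{lem:strata} gives $G_m\le d^2/(\rho\,\tlo\,m^{5/2})$, which suffices if $\thi\le2\tlo$. Suppose that $\thi>2\tlo$, so that $\thi<4d^2/\thi$.

Put $k=m/10$, and let $J$ be the least nonnegative integer with $k2^{-2J/5}\le1$. Given $(p,g)$, divide the states into classes. For $0\le j<J$, class $j$ consists of the states with $\tau_s\in(2^{-j-1}\thi,\,2^{-j}\thi]$. Class $J$ consists of the rest. We split the conditional composition of each class of positive mass separately.

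For $j<J$, use Lemma~\ref{lem:strata} with $m_j=\lceil k2^{-2j/5}\rceil\le2k2^{-2j/5}$ states. The excess is at most
\[
\frac{2^{-j-1}\thi}{\rho\,m_j^{5/2}}\le\frac{\thi}{2\rho\,k^{5/2}}.
\]
For class $J$, use the $1$-splitting of Proposition~\ref{prop:entropy}. If $\tau\le t$, then $\Ent(\tau)\le\E\tau\,\ln(t/\E\tau)\le t/e$. Here $t=2^{-J}\thi\le\thi k^{-5/2}$, so the same bound on the excess holds.

Draw these splittings independently, and recombine them with the original class weights. This is a splitting of $(p,g)$. It uses one state if $J=0$. If $J\ge1$, then $k>1$, and it uses at most $1+2k/(1-2^{-2/5})<10k=m$ states. Its excess is at most
\[
\frac{10^{5/2}\,\thi}{2\rho\,m^{5/2}}\le\frac{640\,d^2}{\rho\,\thi\,m^{5/2}}.
\]

\emph{Lower bound.} We choose the utility function so that the rows of $U$ encode every pattern of signs. Let $S=\{1,\dots,N\}$ with $N=2m$, and let $f$ be uniform. Let $Q=\{1,\dots,M\}$ with $M=2^N$, and let $\sigma^1,\dots,\sigma^M$ list the vectors in $\{-\frac12,\frac12\}^N$. Put
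\[
\eta=\frac d{N\thi}\le\frac12,\qquad\beta=\frac{\thi\eta}{27\rho},\qquad\tau_s=\thi e^{-s\eta},\qquad\lambda_q=\thi e^{(q-1)N\eta}.
\]
Then $\thi\ge\tau_s\ge\thi e^{-d/\thi}\ge\max\{\tlo,\thi/3\}$. Number the pairs $(q,s)$ by $i=(q-1)N+s$, so that $\tau_s/\lambda_q=e^{-i\eta}$.

We will choose points $0=x_1<\dots<x_{MN}$ with gaps at most $\eta/(3\rho)$. Let $X=[0,x_{MN}]$, and let $\tu$ be the continuous function with $\tu(0)=0$ and
\[
\tu'(x)=\exp\big(-(i+\tfrac13)\eta-\rho(x-x_i)\big)\qquad\text{on }(x_i,x_{i+1}).
\]
On this interval, $e^{-(i+2/3)\eta}\le\tu'\le e^{-(i+1/3)\eta}$. Thus $e^{\rho x}\tu'_+(x)$ is constant between consecutive points and jumps down at each interior point. The function $\tu$ satisfies both standing assumptions and has absolute risk aversion at least $\rho$.

Marginal utility is at least $e^{\eta/3}\tau_s/\lambda_q$ to the left of $x_i$, and at most $e^{-\eta/3}\tau_s/\lambda_q$ to its right. So $x_{qs}=x_i$. Integrating these bounds gives
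\begin{equation}\label{eq:kink}
L_{qs}(x)\ge(1-e^{-\eta/3})\,\lambda_q|\tu(x)-U_{qs}|\ge\frac\eta4\,\lambda_q|\tu(x)-U_{qs}|.
\end{equation}

It remains to choose the gaps $x_{i+1}-x_i$. For $s=N$, take the gap $\eta/(3\rho)$. For $s<N$, that gap would make $\lambda_q(U_{q,s+1}-U_{qs})$ at least $\tau_{s+1}\eta/(3\rho)\ge3\beta$. By continuity, we can choose a positive gap, no larger, for which this quantity equals $\beta(2+\sigma^q_{s+1}-\sigma^q_s)\in\{\beta,2\beta,3\beta\}$. Then, for some constants $K_q$,
\begin{equation}\label{eq:signs}
\lambda_qU_{qs}=K_q+\beta(2s+\sigma^q_s).
\end{equation}

Apply Lemma~\ref{lem:build} with $B=\eta\beta$ and $Z=\{e_q-e_{q'}:q\ne q'\}$, where the $e_q$ are the unit vectors. We have $\overline V(f)\ge0$. A plan with action $a_0$ is feasible only if $w-w^*$ is a nonnegative multiple of $\one$. For such a plan, \eqref{eq:identity}, \eqref{eq:kink} and \eqref{eq:signs} give
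\begin{align*}
-\Pi&\ge\frac\eta{4M}\sum_q\lambda_q\Big(|w_q-(Up)_q|+|w_q-(Uf)_q|\Big)\\
&\ge\frac{\eta\beta}4\cdot\frac1M\sum_q\Big|\sum_s(p_s-f_s)(2s+\sigma^q_s)\Big|.
\end{align*}
For uniformly random $q$, the variable $Y=\sum_s(p_s-f_s)\sigma^q_s$ is symmetric, so $\E|K+Y|\ge\E|Y|$ for every constant $K$. Khintchine's inequality, with the constant of \citet{Szarek}, states that $\E|\sum_sz_s\epsilon_s|\ge\|z\|_2/\sqrt2$ for real $z_s$ and independent uniform signs $\epsilon_s\in\{-1,1\}$. Hence $\E|Y|\ge\|p-f\|_2/(2\sqrt2)$.

If $|\supp p|\le m$, then $\|p-f\|_2^2=\sum_sp_s^2-1/N\ge1/(2m)$, and so
\[
-\Pi\ge\frac{\eta\beta}{16\sqrt m}=\frac{d^2}{1728\,\rho\,\thi\,m^{5/2}}.
\]
Plans with other actions lose at least $B$, which is larger. The same lower bound therefore holds for $\overline V(f)-V^m(f)$.
\end{proof}

The lower bound is a worst case over utility functions as well as technologies. It uses a kinked utility function that depends on $m$, and $4^m$ outputs. For a given utility function the loss can fall faster, and for finite rank it vanishes from $m=r+1$ on.

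\section{Application: A Test for Transparency in Ride-Hailing}\label{sec:application}

\citet{HH} study a platform with two types of drivers, a binary output and quadratic effort costs. They treat the cases in which the types differ only in productivity or only in the cost of pay. We keep their square-root utility and allow any number of types, differing in both respects, and any technology.

\subsection{Setting}

Let $X=[0,\infty)$ and $\tu(x)=\sqrt x$. An action may specify where and when to drive, and an output may record rides and ratings. Call $a$ \emph{implementable} if it is part of some feasible plan. Let $C(a)$ be the infimum of $\sum_q\pi(q\mid a)w_q^2$ over promised utilities $w\ge0$ that make $a$ feasible. This is the expected wage needed to implement $a$ in the ordinary single-agent problem. The platform's \emph{regret} from asking type $s$ for action $a$ under transparency is
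\[
R_s(a)=V(\delta_s)-\big(b(a,s)-\tau_sC(a)\big)\ge0.
\]

\subsection{Discussion}

\begin{proposition}\label{prop:test}
In this setting, let $f$ have full support. Then $\overline V(f)=V^T(f)$ if and only if, for all states $s\neq t$ and all implementable actions $a$,
\begin{equation}\label{eq:test}
\sqrt{\tau_sR_s(a)}+\sqrt{\tau_tR_t(a)}\ \ge\ |\tau_s-\tau_t|\sqrt{C(a)}.
\end{equation}
\end{proposition}

\begin{proof}
If $V\le V^T$ on every edge of the simplex, then $\overline V=V^2=V^T$, by Corollary~\ref{cor:pairs} and the linearity of $V^T$. If $V(p)>V^T(p)$ at some $p$, the platform gains by forming a small group with composition $p$ and treating everyone else transparently. So it suffices to show that \eqref{eq:test} is equivalent to $V\le V^T$ on the edges.

The cheapest way to promise $w_q$ makes $\sqrt{g(q,s)}$ proportional to $1/\tau_s$, and it costs $w_q^2/\E_p[1/\tau]$. Thus $V(p)\le V^T(p)$ if and only if, for every implementable $a$,
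\[
\sum_{s'}p_{s'}R_{s'}(a)\ge C(a)\Big(\E_p[\tau]-\frac1{\E_p[1/\tau]}\Big).
\]
For $\supp p=\{s,t\}$, the factor in parentheses is $p_sp_t(\tau_s-\tau_t)^2/(p_s\tau_t+p_t\tau_s)$. With $z=p_s/p_t$, the inequality becomes
\[
\tau_sR_s(a)+\tau_tR_t(a)+z\,\tau_tR_s(a)+z^{-1}\tau_sR_t(a)\ge C(a)(\tau_s-\tau_t)^2.
\]
The infimum of the left side over $z>0$ is $\big(\sqrt{\tau_sR_s(a)}+\sqrt{\tau_tR_t(a)}\big)^2$.
\end{proof}

The left side of \eqref{eq:test} measures the loss from making two types take the same action. The right side measures the gain from shifting pay between them. The test uses only single-agent problems and does not depend on the population shares. It always holds when the costs $\tau_s$ are equal. It fails whenever two types with different costs share an optimal action with $C(a)>0$. The reduction to pairs relies on the absence of a positive wage floor, by Corollary~\ref{cor:pairs}.

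\section{Related Literature}\label{sec:lit}

The model, the concave closure $\overline V$ and the value of opacity are due to \citet{HH}, who build on \citet{AM} and \citet{KG}. Their concavification theorem does not need separable utility or linear costs. Under those restrictions, Theorem~\ref{thm:width} replaces the simplex by faces of the smallest possible dimension.

The closest results on the support of a signal concern persuasion without payments. Pooling in pairs appears in \citet{RS} and, for a class of binary-action problems, in \citet{AIL}. \citet[Theorem 2]{KCW} show that pairs suffice when the receiver's utility is single-peaked in a one-dimensional action. An earlier version of their paper observes that $N$ first-order conditions lead to $N+1$ states \citep[footnote 13]{KCW22}. We borrow their decomposition into extreme points, and the terms $|A|+1$ and $|Q|+1$ in Theorem~\ref{thm:width}(i) are direct instances of it. That argument gives a bound that grows with the number of constraints. The rank bound does not, because optimizing the payments first makes the constraints linearly dependent. \citet{AT} study a different limit on complexity, namely the number of signals.

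The utility functions of finite rank are familiar from risk sharing and portfolio choice. The special role of HARA utility goes back to \citet{Wilson} and \citet{CS}, and \citet{DL} characterize separation with any finite number of funds. Our rank is an analogue of the number of funds. Its description in Proposition~\ref{prop:rank} is an instance of the classical theory of finite-dimensional translation-invariant spaces \citep{AK}. Our contribution is to show that it determines the width of optimal contracts.

The sampling step in Lemma~\ref{lem:strata} comes from randomized numerical integration, where stratification gives the rate $m^{-3/2}$ for Lipschitz functions and random signs give the matching lower bound \citep{Bakhvalov,Haber}. Here the sampling error must be removed in every realization, so that incentive constraints hold exactly. The cost of removing it produces the exponent $5/2$. The inequality behind Proposition~\ref{prop:entropy} is the Gibbs variational principle.

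Among other studies of transparency under moral hazard, \citet{Jehiel} shows that full disclosure is generically suboptimal when the state space is rich. \citet{CC} compute approximately optimal joint designs by linear programming when pay can depend on the state. \citet{DLTW} prove that transparency is a tight $4/3$-approximation for submodular teams when pay depends on the signal but not on the state. In our setting the dependence of pay on the state is the source of the gain, and Theorem~\ref{thm:width}(ii) excludes any such factor.

\section{Conclusion}\label{sec:conclusion}

With separable utility and linear costs, the width needed for an optimal opaque contract is, in the worst case, determined by the numbers of states, actions and outputs and by the rank of the utility function. When absolute risk aversion is bounded away from zero and costs lie in a fixed range, the worst-case loss from width $m$ has order $m^{-5/2}$. Two questions remain open. One is the rate for a fixed utility function of infinite rank, such as square-root utility with a wage floor. The other is the counterpart of the rank when the state also affects the agent's preferences or technology.

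\appendix

\section{Proof of Proposition~\ref{prop:rank}}\label{app:proofs}

Suppose that $r$ is finite. The space $\mathcal F$ consists of continuous functions and is invariant under translation. Being finite-dimensional, it is closed under locally uniform limits. Convolution with a smooth, compactly supported kernel therefore maps $\mathcal F$ into itself. Along an approximate identity these maps tend to the identity on $\mathcal F$, so one of them is onto. Every element of $\mathcal F$ is thus smooth.

Taking limits of difference quotients shows that $\mathcal F$ is closed under differentiation. Differentiation then acts on the $r$-dimensional quotient of $\mathcal F$ by the constants. By the Cayley--Hamilton theorem, there is a monic real polynomial $\chi$ of degree $r$ such that $\chi(\frac{d}{dy})\psi$ is constant. Hence $\chi(\frac d{dy})\psi'=0$.

Conversely, if $\psi'$ solves such an equation of order $k$, then $\mathcal F$ lies in the solution space of an equation of order $k+1$. So $r\le k$. This proves the first two statements.

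(a) By the above, $r=1$ if and only if $\psi'(y)=\beta e^{\gamma y}$ for some $\beta>0$ and $\gamma\in\R$. In that case \eqref{eq:revealed} gives $(x^*)'(y)=\beta e^{(1+\gamma)y}$. By Lemma~\ref{lem:efficient}(a), $x^*$ is a diffeomorphism of $\R$ onto the interior of $X$, and $\tu'(x^*(y))=e^{-y}$. Differentiating shows that risk tolerance at $x^*(y)$ equals $(x^*)'(y)$. This is an affine function of $x^*(y)$, because $(x^*)''=(1+\gamma)(x^*)'$.

Conversely, let $(X,\tu)$ be unconstrained HARA with risk tolerance $k_0+k_1x$. Then $\tu'(x^*(y))=e^{-y}$ for all $y$, so $(x^*)'=k_0+k_1x^*$. Thus $(x^*)'(y)=\beta e^{k_1y}$ and $\psi'(y)=\beta e^{(k_1-1)y}$ for some $\beta>0$.

(b) Given $n\ge1$, define $\tu$ on $X=(0,\infty)$ by $\tu'\big(\sum_{j=1}^ne^{jy}\big)=e^{-y}$. Then $\psi'(y)=\sum_{j=1}^nje^{(j-1)y}$. This is a combination of $n$ distinct exponentials with nonzero coefficients, so its least order is $n$.

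(c) In either case $x^*$ equals the relevant endpoint of $X$ on a half-line. So $\psi$ is constant on a half-line but not on $\R$, and it is not analytic. Solutions of linear equations with constant coefficients are analytic, so $r=\infty$. \qed

\end{document}
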